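# The Size of Near-Optimal Approximate Linear Programs for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Approximate linear programs bound the optimal revenue in network revenue management by restricting the value function to a span of basis functions. We determine how many basis functions a nearly exact bound requires in the worst case. We assume independent demand, fares at most one, and bounded itinerary lengths, capacities and peak loads. Call a network with $I$ legs *$d$-diffuse* if, in every period, at most a $1/d$ share of the connecting demand for any nonempty set of legs also uses any given further leg. For fixed $\varepsilon$, we show that $2^{O(I/d)}$ basis functions, times a polynomial in $I$ and the horizon, give error at most $\varepsilon I$. Conversely, any $2^{o(I/d)}$ basis functions chosen without knowledge of the fares leave an error of order $I$ on some hub-and-spoke network with unit capacities. This lower bound needs no complexity assumption. The upper bound comes from a hierarchy of reduced programs that track $k$ legs jointly. Order $k=O(I/d)$ is nearly exact and can be rounded to a nearly optimal policy. When $d$ is proportional to $I$, and fares, capacities and demand are balanced, we obtain a polynomial-time approximation scheme at every capacity level. On this class the separable piecewise linear bound can be off by a constant factor.

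## 1. Introduction

In network revenue management (NRM), a seller accepts or rejects requests for itineraries that draw on shared flight legs. The optimal policy solves a dynamic program whose state space is exponential in the number of legs. The linear programming approach to approximate dynamic programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) restricts the value function to the span of a few basis functions. The resulting approximate linear program (ALP) bounds the optimal revenue from above and guides the design of policies.

Adelman (2007) brought this approach to NRM with affine basis functions, and Tong and Topaloglu (2014) reduced his ALP to a compact program. Vossen and Zhang (2015) gave such a reduction for the separable piecewise linear approximation, whose bound equals the Lagrangian bound of Topaloglu (2009); see also Kunnumkal and Talluri (2016). Vossen and Zhang observe that their reduced program tracks the marginal distribution of each leg. They close by asking for error bounds on reduced programs that need not be equivalent to an ALP.

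Later work enriches the approximation. Zhang et al. (2022) use product-based terms, Laumer and Barz (2023) group legs into subnetworks, and Adelman et al. (2025) generate nonseparable basis functions one at a time. These methods improve bounds numerically. To our knowledge, no earlier result says how rich the basis must be for the error to be small, or rules out a small basis that is always accurate.

In this paper, we answer this question up to the constant in the exponent. Assume independent demand, fares at most one, and bounded itinerary lengths, capacities and peak loads. Let $I$ be the number of legs, and let $d$ measure how widely connecting demand is spread (Definition 1). Every network qualifies with $d=1$. A single hub with demand spread evenly over origin-destination pairs has $d$ proportional to $I$. Our results are as follows.

* A reduced program that tracks every set of $k=O(\varepsilon^{-4}\ln(2/\varepsilon)\,I/d)$ legs yields a policy whose revenue is within $\varepsilon I$ of the program's value (Theorem 1).
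* If $d=\Omega(I)$ and fares, capacities and demand are balanced, this gives a polynomial-time approximation scheme, with no bound on the capacities (Corollary 1).
* For fixed $\varepsilon$ and horizon $T$, one set of $IT^4\,2^{O(I/d)}$ basis functions gives error at most $\varepsilon I$ for all fares and all admissible request probabilities (Theorem 2).
* For an absolute constant $\gamma>0$ and $I/d\ge1/\gamma$, no fare-independent basis of size $2^{\gamma I/d}$ achieves error below $\gamma I$ on all $d$-diffuse hub-and-spoke networks with unit capacities and a fixed constant load bound. This remains true after adding all functions of at most $\gamma I/d$ legs (Theorem 3).

Thus, within this class, the curse of dimensionality for ALPs is governed by $I/d$ rather than by $I$.

Existing guarantees are of a different kind. Deterministic linear programs become exact as capacities grow (Gallego and van Ryzin 1997). At arbitrary capacities, Ma et al. (2020) obtain a $1/(1+L)$ fraction of the optimum when products use at most $L$ legs. Anari et al. (2019) obtain an approximation scheme from a hierarchy of linear programs for certain laminar constraints. Approximate independence of weakly interacting components is familiar from loss networks (Kelly 1991) and mean-field control (Jackson and Lacker 2023). Here we must also optimize the nonconvex limiting problem and certify the result by a linear program.

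Our hierarchy is a dynamic analogue of that of Sherali and Adams (1990), with basis functions like those used for factored decision processes (Guestrin et al. 2003). For static problems, conditioning on a few variables rounds such hierarchies (Barak et al. 2011, Raghavendra and Tan 2012, Yoshida and Zhou 2014), and the scale $I/d$ appears in Fotakis et al. (2016). The new difficulty is that an ALP links periods only through one-period marginals. Different sets of legs need not have compatible trajectory distributions, and conditioning separately in each period does not define a policy. We instead condition once, on the trajectories of a few legs inside a larger random subnetwork. The analysis borrows the ghost-sample device of Steinke and Zakynthinou (2020) and information bounds on selection bias in the spirit of Russo and Zou (2016). Our policy writes off capacity to stay on plan, an idea related to the discarding rules of Feng et al. (2022).

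Computational hardness for online matching (Papadimitriou et al. 2021, Teng and Yang 2026) does not bound the size of a basis, because a small ALP may itself be hard to solve. Size bounds for linear relaxations (Chan et al. 2016, Kothari et al. 2017) count inequalities, of which an ALP has exponentially many. Our lower bound uses parity systems, as in Schoenebeck (2008), and an orthogonality argument of the statistical query type (Blum et al. 1994).

Section 2 states the model. Section 3 introduces the hierarchy and the sampling framework. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. An appendix contains three short proofs.

## 2. Model Formulation and Preliminaries

There are $I$ legs, $J$ products and $T$ periods. Leg $i$ has integer capacity $1\le c_i\le C$. Product $j$ has fare $f_j\in[0,1]$ and uses one unit of each leg in a set $\mathcal I_j$, where $1\le|\mathcal I_j|\le L$. Its incidence vector is $\mathbf a^j$. A product is *local* if $|\mathcal I_j|=1$ and *connecting* otherwise. We write $j\ni i$ for $i\in\mathcal I_j$. In a *hub-and-spoke* network, each leg is inbound or outbound, and each connecting product uses one leg of each kind.

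At most one request arrives in period $t$. It is for product $j$ with probability $\lambda_{t,j}$, independently of other periods. The state $\mathbf x\in\mathcal X=\prod_i\{0,\dots,c_i\}$ lists the remaining capacities. An action $\mathbf u\in\{0,1\}^J$ is feasible if $u_j\mathbf a^j\le\mathbf x$ for all $j$. The optimal expected revenue is $v^*$. A subscript $B$ restricts a vector or a distribution to the set of legs $B$, and $\|\cdot\|$ is the $\ell_1$ norm.

For a nonempty set of legs $A$, define

$$\lambda_t(A)=\sum_{j\text{ connecting}:\,A\subseteq\mathcal I_j}\lambda_{t,j},\qquad w_t=\max_i\lambda_t(\{i\}),\qquad b_{t,i}=\sum_{j\ni i}\lambda_{t,j}.$$

**Definition 1.** Let $1\le d\le I$. An instance is *$(d,\Lambda)$-diffuse* if

$$\lambda_t(A\cup\{i\})\le\lambda_t(A)/d\qquad\forall t,\ A\neq\emptyset,\ i\notin A,\tag{1}$$

$$\sum_t\Big(w_t+\sum_{j:\,\mathcal I_j=\{i\}}\lambda_{t,j}\Big)\le\Lambda\qquad\forall i.\tag{2}$$

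For two-leg itineraries, (1) says that no leg shares more than $1/d$ of its connecting demand with any one other leg. Condition (2) bounds the peak load and implies $\sum_t b_{t,i}\le\Lambda$. Request probabilities may otherwise vary freely over time.

### 2.1. Approximate Dynamic Programming

Let $\mathcal V$ be a linear space of functions on $\mathcal X$ that contains the constants. Its dimension is the number of basis functions. With $V_{T+1}=0$, the ALP is

$$(\mathbf P)^{\mathcal V}\qquad Z(\mathcal V)=\min_{V_1,\dots,V_T\in\mathcal V}V_1(\mathbf c)$$

$$\text{s.t.}\quad V_t(\mathbf x)\ge V_{t+1}(\mathbf x)+\sum_j\lambda_{t,j}u_j\big[f_j+V_{t+1}(\mathbf x-\mathbf a^j)-V_{t+1}(\mathbf x)\big]$$

for all $t$ and all feasible pairs $(\mathbf x,\mathbf u)$. Under any nonanticipating policy, accumulated revenue plus a feasible $V_t$ is a supermartingale. In particular, $Z(\mathcal V)\ge v^*$.

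The dual $(\mathbf D)^{\mathcal V}$ chooses distributions $p_t$ on feasible pairs to maximize $\sum_t\mathsf E_{p_t}\sum_j\lambda_{t,j}f_ju_j$. Let $p_t^+$ be the law of the next state when $(\mathbf x,\mathbf u)\sim p_t$, and let $p_0^+$ be the point mass at $\mathbf c$. The dual constraints require every function in $\mathcal V$ to have the same mean under $p_t$ and $p_{t-1}^+$.

We write $\mathcal V_k$ for the span of all functions of at most $k$ legs. The separable piecewise linear approximation is $\mathcal V_1$.

## 3. General Framework

### 3.1. Reduced Programs of Higher Order

For each set $B$ of at most $k$ legs and each $x\in\mathcal X_B$, we introduce two kinds of variables. The variable $y_{t,B}(x)$ represents the probability that $B$ is in state $x$ in period $t$. The variable $z_{t,j,B}(x)$ represents the probability that, in addition, product $j$ is open. We set $z=0$ outside $\mathcal X_B$. The reduced program of order $k$ is

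$$(\textbf{D-R})^k\qquad Z_k=\max\sum_{t,j}\lambda_{t,j}f_jz_{t,j,\emptyset}$$

subject to, for all $t,j,B,x$,

$$y_{1,B}(x)=\mathbb 1\{x=\mathbf c_B\},\qquad y_{t+1,B}(x)=y_{t,B}(x)+\sum_j\lambda_{t,j}\big[z_{t,j,B}(x+\mathbf a^j_B)-z_{t,j,B}(x)\big],\tag{3}$$

$$0\le z_{t,j,B}(x)\le y_{t,B}(x)\,\mathbb 1\{x\ge\mathbf a^j_B\},\tag{4}$$

$$y_{t,B'}\text{ and }z_{t,j,B'}\text{ are the marginals of }y_{t,B}\text{ and }z_{t,j,B}\text{ for all }B'\subseteq B.\tag{5}$$

Its size is $JT(I(C+1))^{O(k)}$. Taking marginals of a solution to $(\mathbf D)^{\mathcal V_k}$ gives a feasible solution, so

$$v^*\le Z(\mathcal V_k)\le Z_k.$$

For $k=1$, tail sums map a feasible solution into the reduced program of Vossen and Zhang (2015). Their Proposition 3 then gives $Z_1=Z(\mathcal V_1)$. For larger $k$ we neither claim nor need such an equivalence.

A feasible solution defines a Markov chain $X(t)$ on each set $S$ of at most $k$ legs. It starts at $\mathbf c_S$, and in state $x$ it accepts a request for $j$ with probability

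$$\alpha_{t,j,S}(x)=z_{t,j,S}(x)/y_{t,S}(x).$$

By (3) and induction,

$$X(t)\text{ has law }y_{t,S}.\tag{6}$$

When $k\ge I$, the chain on all legs is a policy, and hence $Z_k=v^*$.

### 3.2. Sampling a Subnetwork

Through the end of Section 4.2, the instance is $(d,\Lambda)$-diffuse and $(y,z)$ is optimal for $(\textbf{D-R})^k$. Throughout Sections 3 and 4, constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $L$, $C$ and $\Lambda$, unless stated otherwise. Fix $\delta\in(0,1/2]$ and put

$$m=\lceil I/(d\delta^2)\rceil,\qquad n=\lceil m\delta^{-2}\ln(1/\delta)\rceil,\qquad k_0=m+2n+L.$$

We assume $k_0\le k\le I$. In particular, $n\le I$ and $1/\sqrt d\le\delta$.

**Records.** The first *checkpoint* of leg $i$ is period 1. After a checkpoint $t'$, the next is the first $t$ with $b_{t',i}+\dots+b_{t-1,i}>\delta$. The *record* of a leg lists its inventories at its checkpoints. Inventory is nonincreasing, so a leg has at most $N=(\Lambda/\delta+1)^C$ possible records. In any given period, the inventory differs from its value at the latest checkpoint with probability at most $\delta$. Note that $\ln(2N^m)/n\lesssim\delta^2$.

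**The experiment.** Draw legs $s_1,\dots,s_{m+n}$ independently and uniformly, and run the chain on the set $S$ that they form. Let $D_{t,j}$ indicate a sale of $j$ in period $t$. Let $Y_l$ consist of $s_l$ and its record. Draw $r$ uniformly from $\{0,\dots,m-1\}$, independently of everything else, and define

$$\omega=(r,Y_1,\dots,Y_r),\qquad s=s_{m+1}.$$

Given $r$, permuting the positions after $r$ changes neither $\omega$ nor the law of the experiment.

**Probes.** We also need to look at legs outside $S$. For $|A|\le L$, the period-$t$ *probe* $\tilde X_A$ is drawn from $y_{t,S\cup A}$ conditioned on $x_S=X(t)$. Given $S$ and $X(t)$, it is independent of the rest of the experiment. The probe $(\tilde X_{\mathcal I_j},\tilde U_j)$ of product $j$ is defined in the same way, using the distribution that gives mass $z_{t,j,S\cup\mathcal I_j}$ to $\tilde U_j=1$ and mass $y_{t,S\cup\mathcal I_j}-z_{t,j,S\cup\mathcal I_j}$ to $\tilde U_j=0$.

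By (5), restricting a probe to fewer legs gives the law of the smaller probe. A probe agrees with $X(t)$ on $S$. Given the experiment, $\tilde U_j$ has mean $\alpha_{t,j,S}(X(t))$. We never use the joint law of two probes. Let $\pi_{t,A}$ be the law of $\tilde X_A$ given $\omega$.

We use one standard inequality, proved in the Appendix. Below, MI denotes mutual information.

**Lemma 1.** *Let $P,Q$ be distributions on a finite set. If $|\varphi|\le e$ and $\mathsf E_Pe^2=\mathsf E_Qe^2$, then*
$$|\mathsf E_P\varphi-\mathsf E_Q\varphi|\le2\sqrt{\mathsf E_Pe^2\cdot\mathrm{KL}(P\|Q)}.$$

A *period-$t$ statistic of size $b$* assigns to each leg $i$ a finite sum $G(i)$. Each term of the sum is a fixed function of $\omega$ and at most one period-$t$ probe, and the supremum norms of the terms add up to at most $b$. The next lemma says that a leg in the subnetwork looks like an average leg of the network.

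**Lemma 2.** *Every period-$t$ statistic of size $b$ satisfies $\big|\mathsf EG(s)-\frac1I\sum_i\mathsf EG(i)\big|\lesssim b\delta$.*

*Proof.* Generate each $s_l$ with $l>m$ by drawing two independent uniform legs $s_l^+,s_l^-$ and a uniform sign $\sigma_l$, and setting $s_l=s_l^{\sigma_l}$. Let $W$ consist of $r$, the legs $s_1,\dots,s_m$, and these $n$ pairs. Let $B\supseteq S$ be the set of legs in $W$.

Extend $X(t)$ to $\hat X\in\mathcal X_B$ by drawing from $y_{t,B}$ conditioned on $x_S=X(t)$. By (5) and (6), $\hat X$ has law $y_{t,B}$ given $(W,\sigma)$. Therefore $\sigma$ is independent of $(W,\hat X)$.

For a possible value $\omega'$ of $\omega$, let $h(\omega',i)$ be the mean of $G(i)$ when $\omega$ is replaced by $\omega'$ and each probe is drawn conditionally on $x_B=\hat X$. This is well defined because $|B|+L\le k$. The function $h$ is determined by $(W,\hat X)$, and $|h|\le b$. By (5), the mean of $h(\omega,i)$ given the experiment and $(W,\sigma)$ equals the mean of $G(i)$ given the experiment.

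It follows that $\mathsf Eh(\omega,s_l^{\sigma_l})=\mathsf EG(s)$ for every $l>m$. The unused leg $s_l^{-\sigma_l}$ is uniform and independent of the experiment, so $\mathsf Eh(\omega,s_l^{-\sigma_l})=\frac1I\sum_i\mathsf EG(i)$. The difference in the lemma is therefore at most

$$\mathsf E\max_{\omega'}\Big|\frac1n\sum_{l>m}\sigma_l\big[h(\omega',s_l^+)-h(\omega',s_l^-)\big]\Big|.\tag{7}$$

Given $W$, the maximum ranges over at most $N^m$ values. The sub-Gaussian maximal inequality bounds (7) by $2b\sqrt{2\ln(2N^m)/n}\lesssim b\delta$. ∎

Although $\omega$ depends on the future, it says little about the sales of leg $s$.

**Lemma 3.** *For any functions $\varphi_{t,j}$ with values in $[-1,1]$,*
$$\Big|\mathsf E\sum_t\sum_{j\ni s}\varphi_{t,j}(\omega,s,X_s(t))\big[D_{t,j}-\lambda_{t,j}\alpha_{t,j,S}(X(t))\big]\Big|\lesssim\delta.$$

*Proof.* By symmetry, we may average the expression over $s_l$, $l>m$, in place of $s$. Let $O_t$ be the product sold in period $t$, if any. Let $F_t$ consist of $r$, the sampled legs and $O_1,\dots,O_{t-1}$. The chain rule gives
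$$\sum_t\mathrm{MI}(\omega;O_t\mid F_t)\le m\ln N.$$

Let $P$ be the law of $(F_t,\omega,O_t)$. Let $Q$ be the law obtained by redrawing $O_t$ given $F_t$, independently of $\omega$. The period-$t$ term, summed over $l>m$, is the difference between the means under $P$ and $Q$ of
$$\sum_{l>m}\mathbb 1\{s_l\in\mathcal I_{O_t}\}\,\varphi_{t,O_t}(\omega,s_l,X_{s_l}(t)).$$
This quantity is bounded in absolute value by $n_{O_t}$, where $n_j$ counts the positions $l>m$ with $s_l\in\mathcal I_j$. The bound has the same law under $P$ and $Q$.

The count $n_j$ is binomial and $n\le I$, so $\mathsf En_j^2\le(1+L)n|\mathcal I_j|/I$. Hence
$$\sum_t\mathsf En_{O_t}^2\le\sum_{t,j}\lambda_{t,j}\mathsf En_j^2\le(1+L)n\Lambda.$$
Lemma 1 and the Cauchy–Schwarz inequality over $t$ bound the average by $2\sqrt{(1+L)\Lambda m\ln N/n}\lesssim\delta$. ∎

Finally, the same $\omega$ makes the legs of a typical request nearly independent in every period.

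**Lemma 4.** *For every $t$,*
$$\mathsf E\sum_{j\text{ connecting}}\lambda_{t,j}\Big\|\pi_{t,\mathcal I_j}-\bigotimes_{i\in\mathcal I_j}\pi_{t,i}\Big\|\lesssim\delta w_tI.$$

*Proof.* We suppress $t$ in $\pi$. By telescoping and taking marginals, the norm is at most $\sum_{i\in\mathcal I_j}\|\pi_{\mathcal I_j}-\pi_{\mathcal I_j\setminus i}\otimes\pi_i\|$. For each pair $(i,j)$, take a sign function that attains the corresponding norm, and subtract its mean over $x_{\mathcal I_j\setminus i}\sim\pi_{\mathcal I_j\setminus i}$. This gives a function $g_{i,j}(\omega,x_{\mathcal I_j\setminus i},x_i)$ with three properties:

* It is bounded by 2 in absolute value.
* For each $x_i$, it has mean zero under $\pi_{\mathcal I_j\setminus i}$.
* Its mean under $\pi_{\mathcal I_j}$ equals the norm.

Define
$$G(i)=\sum_{j\ni i\text{ connecting}}\lambda_{t,j}\,g_{i,j}(\omega,\tilde X_{\mathcal I_j\setminus i},\tilde X_i).$$
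The expression in the lemma is at most $\sum_i\mathsf EG(i)$, and $G$ has size $2w_t$. By Lemma 2 and symmetry, it suffices to show that $\mathsf EG(s_{r+1})\lesssim\delta w_t$.

In $G(s_{r+1})$, the last argument is the actual inventory of leg $s_{r+1}$. Replacing it by the inventory at the latest checkpoint changes the mean by at most $4\delta w_t$. Now group the terms by $A=\mathcal I_j\setminus\{s_{r+1}\}$. The resulting mean is $\sum_A\mathsf E\varphi_A(\omega,Y_{r+1},\tilde X_A)$, where
$$|\varphi_A|\le e_A(s_{r+1}),\qquad e_A(i)=2\cdot\mathbb 1\{i\notin A\}\sum_{j:\,\mathcal I_j=A\cup\{i\}}\lambda_{t,j}.$$
We have $\sum_ie_A(i)\le2\lambda_t(A)$, and (1) gives $e_A(i)\le2\lambda_t(A)/d$. Thus $\mathsf Ee_A(s_{r+1})^2\le4\lambda_t(A)^2/(dI)$.

If $\tilde X_A$ and $Y_{r+1}$ were independent given $\omega$, then $\varphi_A$ would have mean zero. Because $r$ is uniform, the chain rule gives
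$$\mathrm{MI}(\tilde X_A;Y_{r+1}\mid\omega)=\frac1m\mathrm{MI}(\tilde X_A;Y_1,\dots,Y_m)\le\frac{L\ln(C+1)}m.$$
Lemma 1 now yields $|\mathsf E\varphi_A|\lesssim\lambda_t(A)/\sqrt{dIm}$. Since $\sum_A\lambda_t(A)\le2^LIw_t$, the total is $\lesssim w_t\sqrt{I/(dm)}\le\delta w_t$. ∎

## 4. Upper Bounds

We draw $\omega$ once, before the horizon begins. It determines a plan in which each leg follows its own Markov chain. We first show that the plan is worth nearly $Z_k$, and then implement it.

### 4.1. From the Reduced Program to a Plan

Given $\omega$, define acceptance probabilities by

$$\beta_{t,j}(x)=\mathsf P(\tilde U_j=1\mid\omega,\ \tilde X_{\mathcal I_j}=x)\qquad\text{for connecting }j,$$
$$\beta_{t,j}(a)=\mathsf E[\alpha_{t,j,S}(X(t))\mid\omega,\ s=i,\ X_i(t)=a]\qquad\text{for }\mathcal I_j=\{i\}.$$

We set them to zero when the conditioning event is null. By (4), they vanish whenever a required leg is empty.

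For $j\ni i$, let $\bar\beta_{t,j,i}(a)$ be the mean of $\beta_{t,j}$ when $x_i=a$ and the other legs $i'\in\mathcal I_j$ are independent with laws $\pi_{t,i'}$. The *planned chain* of leg $i$ starts at $c_i$. In state $a$, it loses a unit with probability
$$\rho_{t,i}(a)=\sum_{j\ni i}\lambda_{t,j}\bar\beta_{t,j,i}(a)\le b_{t,i}.$$
Let $\hat\pi_{t,i}$ be its law in period $t$. Its planned revenue is
$$R_i(\omega)=\sum_t\sum_{j\ni i}\frac{f_j}{|\mathcal I_j|}\lambda_{t,j}\sum_a\hat\pi_{t,i}(a)\bar\beta_{t,j,i}(a).$$

**Lemma 5.** *We have $|\mathsf E\sum_iR_i(\omega)-Z_k|\lesssim\delta I$. For every $t\le T$, we also have $\mathsf E\sum_i\|\hat\pi_{t,i}-\pi_{t,i}\|\lesssim\delta I$.*

*Proof.* We first show that, whenever $|\varphi_{t,j}|\le1$,

$$\Big|\mathsf E\sum_t\sum_{j\ni s}\varphi_{t,j}(\omega,s,X_s(t))\big[D_{t,j}-\lambda_{t,j}\bar\beta_{t,j,s}(X_s(t))\big]\Big|\lesssim\delta.\tag{8}$$

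By Lemma 3, we may replace $D_{t,j}$ with $\lambda_{t,j}\alpha_{t,j,S}(X(t))$. The local terms then have mean zero by the definition of $\beta$. The connecting terms of period $t$ have mean $\mathsf EG(s)$, where
$$G(i)=\sum_{j\ni i\text{ connecting}}\lambda_{t,j}\,\varphi_{t,j}(\omega,i,\tilde X_i)\big[\tilde U_j-\bar\beta_{t,j,i}(\tilde X_i)\big]$$
has size $w_t$. For fixed $i$ and given $\omega$, the $j$th term has mean
$$\lambda_{t,j}\sum_x\Big(\pi_{t,\mathcal I_j}-\bigotimes_{i'\in\mathcal I_j}\pi_{t,i'}\Big)(x)\,\varphi_{t,j}(\omega,i,x_i)\,\beta_{t,j}(x).$$
Lemmas 2 and 4 give $|\mathsf EG(s)|\lesssim\delta w_t$. Summing over $t$ proves (8).

Next fix a period $t_0\le T+1$, rewards $e_j\in[0,1]$, and a terminal reward $g(\omega,i,a)\in[-1,1]$. Suppressing $\omega$ and $i$, define $\psi_{t_0}=g$ and, for $t<t_0$,
$$\psi_t(a)=\psi_{t+1}(a)+\sum_{j\ni i}\lambda_{t,j}\bar\beta_{t,j,i}(a)\varphi_{t,j}(a).$$
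Here $\varphi_{t,j}(a)=e_j+\psi_{t+1}(a-1)-\psi_{t+1}(a)$ for $a\ge1$, and $\varphi_{t,j}(0)=0$. The function $\psi_t$ is the expected reward-to-go of the planned chain, so $|\psi_t|\le1+\Lambda$.

Along the trajectory of leg $s$, the sum in (8) over $t<t_0$ telescopes. We obtain

$$\Big|\mathsf E\Big[g(\omega,s,X_s(t_0))+\sum_{t<t_0}\sum_{j\ni s}e_jD_{t,j}-\psi_1(\omega,s,c_s)\Big]\Big|\lesssim\delta.\tag{9}$$

For the first claim, take $t_0=T+1$, $g=0$ and $e_j=f_j/|\mathcal I_j|$. Then $\psi_1(\omega,i,c_i)=R_i(\omega)$. By (5) and (6), the mean of $D_{t,j}$ given the sampled legs is $\lambda_{t,j}z_{t,j,\emptyset}$. Hence

$$\mathsf E\sum_t\sum_{j\ni s}e_jD_{t,j}=Z_k/I.\tag{10}$$

The claim follows from (9) and from Lemma 2 applied to $G(i)=R_i(\omega)$.

For the second claim, take $e_j=0$ and let $g$ be the sign of $\pi_{t_0,i}-\hat\pi_{t_0,i}$. The period-$t_0$ statistic $G(i)=g(\omega,i,\tilde X_i)-\psi_1(\omega,i,c_i)$ has mean $\|\pi_{t_0,i}-\hat\pi_{t_0,i}\|$ given $\omega$. By (9), $|\mathsf EG(s)|\lesssim\delta$, and Lemma 2 completes the proof. ∎

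### 4.2. From a Plan to a Policy

Fix $\omega$. The policy maintains virtual inventories $Q(t)$, which start at $\mathbf c$ and never exceed the true inventories. In period $t$, with $Q(t)=q$, it computes
$$g_i=\sum_{j\ni i}\lambda_{t,j}\beta_{t,j}(q_{\mathcal I_j}),\qquad h_i=\min\{1,\rho_{t,i}(q_i)/g_i\},$$
where $h_i=1$ if $g_i=0$. It then takes two steps.

1. It accepts a request for $j$ with probability $\beta_{t,j}(q_{\mathcal I_j})\min_{i\in\mathcal I_j}h_i$. A sale lowers the virtual inventories of the legs used. Let $g_i'\le\rho_{t,i}(q_i)$ be the resulting probability that a sale uses leg $i$.
2. Each leg $i$ that was not used independently writes off one virtual unit with probability $(\rho_{t,i}(q_i)-g_i')/(1-g_i')$. This probability is at most $\rho_{t,i}(q_i)$.

The policy is feasible. Whatever the history, $Q_i$ drops with probability exactly $\rho_{t,i}(Q_i)$. Thus $Q_i(t)$ has law $\hat\pi_{t,i}$, and deviations from the plan do not feed back into the marginals.

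**Lemma 6.** *Given $\omega$, the expected revenue of this policy is at least*
$$\sum_iR_i(\omega)-O\Big(\frac I{\sqrt d}+\sum_tw_t\sum_i\|\hat\pi_{t,i}-\pi_{t,i}\|\Big).$$

*Proof.* Put $\Gamma(i,i)=1$ and, for $i\ne i'$,
$$\Gamma(i,i')=\sum_t\big[\lambda_t(\{i,i'\})+b_{t,i}b_{t,i'}\big].$$
Since $\sum_{i'}b_{t,i'}\le L$, every row of $\Gamma$ sums to $O(1)$.

Given the history, two distinct legs both drop in period $t$ with probability at most $\lambda_t(\{i,i'\})+3b_{t,i}b_{t,i'}$. For independent planned chains, this probability is at most $b_{t,i}b_{t,i'}$. Now consider two laws on $\{0,1\}^A$, $|A|\le2L$, with equal one-coordinate marginals. Their distance is at most a constant times the sum, over both laws and all pairs, of the probability that both coordinates equal one. Coupling period by period therefore gives

$$\Big\|\mathrm{law}(Q_A(t))-\bigotimes_{i\in A}\hat\pi_{t,i}\Big\|\lesssim\sum_{i\neq i'\in A}\Gamma(i,i')\qquad\text{for }|A|\le2L.\tag{11}$$

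Fix $t$, and suppress it from now on. For a leg $i$ and weights $e_j\in[0,1]$, let
$$\xi_i(e)=\sum_{j\ni i}e_j\lambda_j\big[\beta_j(Q_{\mathcal I_j})-\bar\beta_{j,i}(Q_i)\big].$$
Local products contribute zero, so the sums below run over connecting products. We claim that

$$\sum_i\mathsf E|\xi_i(e)|\lesssim w\Big(\frac I{\sqrt d}+\sum_i\|\hat\pi_i-\pi_i\|\Big).\tag{12}$$

Replacing $\pi$ by $\hat\pi$ in the definition of $\bar\beta$ changes the left side by at most $Lw\sum_i\|\hat\pi_i-\pi_i\|$. After this replacement, write $\zeta_j$ for the bracket in $\xi_i(e)$. If $\mathcal I_j\cap\mathcal I_{j'}=\{i\}$, then $\zeta_j\zeta_{j'}$ has mean zero under the product of the laws $\hat\pi$. Using (11) in this case and $\Gamma(i',i')=1$ otherwise, we get
$$|\mathsf E\zeta_j\zeta_{j'}|\lesssim\sum_{i'\in\mathcal I_j\setminus i,\ i''\in\mathcal I_{j'}\setminus i}\Gamma(i',i'')+\sum_{i'\ne i''\in\mathcal I_j}\Gamma(i',i'')+\sum_{i'\ne i''\in\mathcal I_{j'}}\Gamma(i',i'').$$

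Multiply by $\lambda_j\lambda_{j'}$ and sum over $j,j'\ni i$. By (1), the first term contributes
$$\sum_{i',i''\ne i}\lambda(\{i,i'\})\,\lambda(\{i,i''\})\,\Gamma(i',i'')\lesssim w^2/d.$$
In any pair of distinct legs, at least one differs from $i$. So each of the other two terms contributes at most
$$2w\sum_{i'}\sum_{i''\notin\{i,i'\}}\lambda(\{i,i',i''\})\,\Gamma(i',i'')\lesssim\frac wd\sum_{i'}\lambda(\{i,i'\})\lesssim w^2/d.$$
The second moment is thus $O(w^2/d)$, which proves (12).

Because $1-\min_ih_i\le\sum_i(1-h_i)$, the expected revenue in the period is at least
$$\mathsf E\sum_j\lambda_jf_j\beta_j(Q_{\mathcal I_j})-\sum_i\mathsf E\big(g_i-\rho_i(Q_i)\big)^+.$$
The first term is the planned revenue of the period plus $\sum_i\mathsf E\xi_i(e)$, with $e_j=f_j/|\mathcal I_j|$. In the second term, $g_i-\rho_i(Q_i)=\xi_i(\mathbf 1)$. Apply (12) to both and sum over periods. ∎

Lemmas 5 and 6 lead to our first main result.

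**Theorem 1.** *For all $L,C,\Lambda$ there is a constant $K$ with the following property. Let $\varepsilon\in(0,1)$, let the instance be $(d,\Lambda)$-diffuse, and let*
$$k\ge\min\{I,\ K\varepsilon^{-4}\ln(2/\varepsilon)\,I/d\}.$$
*Then an optimal solution to $(\textbf{D-R})^k$ yields a randomized policy with expected revenue at least $Z_k-\varepsilon I$. In particular,*
$$v^*\le Z(\mathcal V_k)\le Z_k\le v^*+\varepsilon I.$$
*The policy is computed and executed with $\mathrm{poly}(J,T)\,(2I)^{O(k)}$ arithmetic operations and random draws.*

*Proof.* The case $k\ge I$ was settled in Section 3.1. Otherwise, let $\delta$ be a small constant multiple of $\varepsilon$, and take $K$ large enough that $k\ge k_0$. By Lemmas 5 and 6 and $1/\sqrt d\le\delta$, the policy earns at least $Z_k-O(\delta I)$.

To compute the plan, enumerate the $I^{m+n}$ sequences of sampled legs and the at most $N^m=2^{O(k)}$ combinations of records. For each, a forward-backward recursion on at most $(C+1)^k$ states gives the joint probabilities of the records and $X(t)$. These determine $\pi$ and $\beta$. ∎

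### 4.3. An Approximation Scheme

For $\kappa\ge1$, call an instance *$(d,\kappa)$-balanced* if it is $(d,\kappa C)$-diffuse, its fares lie in $[1/\kappa,1]$, its capacities lie in $[C/\kappa,C]$, and $\sum_{t,j}\lambda_{t,j}\ge IC/\kappa$. For such instances the guarantee is relative and does not depend on the capacity level.

**Corollary 1.** *For all $L,\kappa$ and $\varepsilon\in(0,1)$ there is a constant $K$, independent of $C$, with the following property. On every $(d,\kappa)$-balanced instance, any order $k\ge\min\{I,KI/d\}$ yields a policy with expected revenue at least $(1-\varepsilon)Z_k\ge(1-\varepsilon)v^*$. If $d\ge I/\kappa$, such a policy and bound are computable in time polynomial in the input size and $C$.*

*Proof.* See Appendix. ∎

### 4.4. The Number of Basis Functions

The space $\mathcal V_k$ involves all $\binom Ik$ subnetworks. However, the proof of Theorem 1 needs flow balance only approximately, and only on a random subnetwork. Far fewer subnetworks therefore suffice.

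**Lemma 7.** *Let $S$ be a random set of at most $k$ legs, and let $\zeta\in(0,1)$. There is a nonempty family $\mathcal F$ of $O(I(C+1)^k\zeta^{-4})$ sets of at most $k$ legs with the following property. If distributions $p,p'$ on $\mathcal X$ satisfy $p_B=p'_B$ for all $B\in\mathcal F$, then $\mathsf E\|p_S-p'_S\|\le5\zeta$.*

*Proof.* See Appendix. ∎

**Theorem 2.** *For all $L,C,\Lambda$ and $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. For all $I,\mathbf c,T$ and $d$, there is a space $\mathcal V$ of dimension at most $IT^4\,2^{KI/d}$ such that $Z(\mathcal V)\le v^*+\varepsilon I$ for every $(d,\Lambda)$-diffuse instance with these legs, capacities and horizon.*

*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon$. If $k_0>I$, take all functions on $\mathcal X$. Otherwise, apply Lemma 7 with $k=k_0$, $\zeta=\delta/T$, and the set $S$ of Section 3.2, whose law depends only on $I,m,n$. Let $\mathcal V$ be spanned by the functions of $x_B$ for $B\in\mathcal F$. Its dimension is $O(I(C+1)^{2k}\zeta^{-4})$, as required.

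Take an optimal solution $(p_t)$ to $(\mathbf D)^{\mathcal V}$. Mix each $p_t$, with weight $\zeta$, with the distribution that draws a uniform state and closes all products. This lowers the objective by at most $\delta\Lambda I$. Let $(y,z)$ be the marginals of the mixture. They satisfy (4) and (5), and all $y$ are positive. The chains and probes are therefore well defined.

By Lemma 7, each period's equation in (3) holds for the set $S$ up to an expected $\ell_1$ error of $7\zeta$. Markov kernels do not increase $\ell_1$ distances, so

$$\mathsf E\max_{t\le T}\big\|\mathrm{law}(X(t)\mid S)-y_{t,S}\big\|\le7\delta.\tag{13}$$

Sections 3.2–4.2 used (3) only through (6), and used (6) in two places. The first is the independence of $\sigma$ and $(W,\hat X)$ in Lemma 2. By (13), their joint law is now within $7\delta$ of the independent law, which adds $O(b\delta)$ to (7). The second is (10), which now holds up to $7\Lambda\delta$, with the objective value of $(y,z)$ in place of $Z_k$. Optimality of $(y,z)$ was not otherwise used. The policy therefore earns at least $Z(\mathcal V)-O(\delta I)$. ∎

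## 5. Lower Bounds

We now show that the exponent $I/d$ cannot be improved. We build an instance in which the seller earns most by satisfying one parity system in the first half of the horizon and another in the second half. The two systems are incompatible. Yet no small basis can distinguish the solutions of one from those of the other, so the ALP is credited with both. Notation introduced in this section is local to it.

### 5.1. Two Parity Systems

We use the existence of regular low-density parity-check codes with linear distance (Gallager 1963, Chapter 2), in the following form. There is a $\delta_0>0$ such that, for all sufficiently large multiples $m$ of 12, some $m\times(m/4)$ matrix $\mathbf H$ over $\mathbb F_2$ has three ones in each row, twelve ones in each column, and no linearly dependent set of at most $\delta_0m$ rows.

For $\theta\in\{0,1,*\}^m$, let $\mathcal K_\theta$ be the set of $\sigma\in\mathbb F_2^m$ for which some $\xi\in\mathbb F_2^{m/4}$ satisfies
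$$\sigma_e=(\mathbf H\xi)_e+\theta_e\qquad\text{whenever }\theta_e\ne*.$$

**Lemma 8.** *Let $m$ be a sufficiently large multiple of 12. Let $\mathcal W$ be spanned by all functions of at most $\delta_0m$ bits and by $M\le(4/3)^{\delta_0m/2}$ further real functions on $\mathbb F_2^m$. Then there exist $\theta^1,\theta^2$ and distributions $\nu^1,\nu^2$ such that:*

*(i) every function in $\mathcal W$ has the same mean under $\nu^1$ and $\nu^2$;*

*(ii) $\nu^h(\mathcal K_{\theta^h})\ge1-1/1600$ for $h=1,2$;*

*(iii) for every $\xi$, at least $m/50$ rows $e$ have $\theta_e^1,\theta_e^2\neq*$ and $\theta^1_e+\theta^2_e\ne(\mathbf H\xi)_e$.*

*Proof.* Draw all coordinates of $\theta^1$ and $\theta^2$ independently. Each equals $*$ with probability $1/4$ and is a uniform bit otherwise.

For fixed $\xi$, each row has the property in (iii) independently with probability $9/32$. With $H_2$ denoting binary entropy, (iii) fails with probability at most
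$$2^{m/4}\,2^{H_2(0.02)m}\,(23/32)^{0.98m}\le2^{-0.07m}.$$

In the rest of the proof, densities, inner products and norms refer to the uniform probability measure on $\mathbb F_2^m$. Let $1+g_\theta$ be the density of the uniform distribution on $\mathcal K_\theta$. For a nonempty set of rows $E$, the Fourier coefficient $\hat g_\theta(E)$ vanishes unless the rows in $E$ sum to zero and $E$ contains no star. In that case it equals $(-1)^{\sum_{e\in E}\theta_e}$. Consequently:

* The coefficients with $|E|\le\delta_0m$ are zero.
* For $E\ne E'$, we have $\mathsf E[\hat g_\theta(E)\hat g_\theta(E')]=0$.
* Every coefficient has second moment at most $(3/4)^{\delta_0m}$.

It follows that $\mathsf E\langle g_\theta,\varphi\rangle^2\le(3/4)^{\delta_0m}$ for every fixed unit vector $\varphi$.

Let $\Pi$ be the orthogonal projection onto $\mathcal W$. This space has an orthonormal basis consisting of the characters of degree at most $\delta_0m$ and at most $M$ other functions. Hence $\mathsf E\|\Pi g_\theta\|_2^2\le(3/4)^{\delta_0m/2}$.

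For large $m$, we can therefore fix $\theta^1,\theta^2$ so that (iii) holds and $\Delta=\Pi(g_{\theta^1}-g_{\theta^2})$ satisfies $\|\Delta\|_1\le\|\Delta\|_2\le1/800$. The function $\Delta$ has mean zero. Define $\nu^1$ and $\nu^2$ by the densities
$$\frac{1+g_{\theta^1}+\Delta^-}{1+\|\Delta\|_1/2}\qquad\text{and}\qquad\frac{1+g_{\theta^2}+\Delta^+}{1+\|\Delta\|_1/2}.$$
They satisfy (ii). Their difference is a multiple of $g_{\theta^1}-g_{\theta^2}-\Delta$, which is orthogonal to $\mathcal W$. This gives (i). ∎

### 5.2. A Hub-and-Spoke Network

**Variables and checks.** There is a *shared* bit $\sigma_e$ for each row. For each stage $h\in\{1,2\}$, there is a bit $\xi^h_q$ for each column and a triple $\zeta_e^h\in\mathbb F_2^3$ for each row. This makes $3.5m$ variables in total.

Stage $h$ has four *checks* for each row $e$, and each involves $\zeta^h_e$ and one bit. Three of them require the entries of $\zeta_e^h$ to equal the bits $\xi_q^h$ in the three columns where row $e$ has a one. The fourth requires $\sigma_e$ to equal the sum of these entries plus $\theta^h_e$. It is always passed if $\theta^h_e=*$.

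If $\sigma\in\mathcal K_{\theta^h}$, then all $4m$ checks of stage $h$ can be passed. On the other hand, applying Lemma 8(iii) to $\xi^1+\xi^2$ shows that every assignment fails at least $m/50$ of the $8m$ checks.

**Legs.** Let $d$ be an integer and $m=12\lfloor I/(420d)\rfloor$. All capacities equal one. A variable $v$ with $n_v\in\{2,8\}$ possible values receives a group of $d$ *value legs* for each value, and $(n_v-1)d$ *partner legs*. Value legs of triples are inbound, and value legs of bits are outbound. Partner legs have the direction opposite to their variable's value legs. This uses $34.5\,dm\le I$ legs, and the remaining legs are idle.

**Requests.** Fix constants $\tau\ge1\ge\eta>0$. A *round of intensity $\iota$* lasts $T_0=\lceil48\tau I\rceil$ periods. In each of them, every product of the round is requested with probability $\iota/(dT_0)$. The horizon has five parts.

1. *Selection 1* has intensity $\tau$. For each shared or stage-1 variable, every pair of one of its value legs and one of its partner legs is a product with fare 96.
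2. *Test 1* has intensity $\eta$. For each stage-1 check, every pair of value legs of its two variables is a product. The fare is $1/\eta$ if the two values pass the check, and zero otherwise.
3. *Cleanup* has one period for each leg, with a sure local request for that leg at fare zero.
4. *Selection 2* is like Selection 1, for the stage-2 variables.
5. *Test 2* is like Test 1, for the stage-2 checks.

We rescale the fares at the end. A leg that appears in a round belongs to between $d$ and $96d$ equally likely products, each with a different second leg. So the request probabilities in a period sum to at most one, and the instance is $(d,\Lambda_0)$-diffuse with $\Lambda_0=384\tau+1$. Only the fares depend on $\theta^1,\theta^2$. Put
$$R_0=96d\sum_v(n_v-1)+8dm.$$

**Lemma 9.** *If $\theta^1,\theta^2$ satisfy Lemma 8(iii), then $v^*\le R_0-dm/50$.*

*Proof.* Fix any policy. Let $r_v(a)$ be the fraction of the group for value $a$ that is unsold when the selection round of $v$ ends. Let $r_v=\sum_ar_v(a)$. The number of selection sales for $v$ is at most
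$$d\min\{n_v-1,\ n_v-r_v\}=d\big[n_v-1-(r_v-1)^+\big].$$

A test product that passes its check has expected requested revenue $1/d$, independently of the earlier rounds. The expected test revenue is therefore at most $d\,\mathsf EP(r)$, where
$$P(r)=\sum_{\text{checks }(v,v')}\ \sum_{(a,a')\text{ passing}}r_v(a)\,r_{v'}(a').$$

On the unit cube, each partial derivative of $P$ lies in $[0,96]$. Lowering the entries of each variable until they sum to at most one thus reduces $P$ by at most $96\sum_v(r_v-1)^+$. After that, $P$ is at most the expected number of checks passed by a random assignment, which is at most $8m-m/50$. Adding selection and test revenue proves the lemma. ∎

**Lemma 10.** *There are absolute constants $\tau,\eta$ such that the following holds for large $m$. Let $\mathcal V$ be spanned by $\mathcal V_k$, with $k\le\delta_0m$, and by at most $(4/3)^{\delta_0m/2}$ further functions. Then some $\theta^1,\theta^2$ satisfy Lemma 8(iii) and give $Z(\mathcal V)\ge R_0-dm/100$.*

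*Proof.* Given an assignment, call the group of each variable's assigned value *chosen*. Consider the following rule.

* In a selection round, accept every feasible request whose value leg is not chosen.
* In a test round, accept every feasible request for two chosen legs.
* In the cleanup, keep the stage-2 legs, the idle legs, and those chosen legs of shared bits that had no request in Test 1. Sell all other legs.

Let $U$ be the number of partner legs of $v$ left at the end of its selection round. Equally many of its unchosen value legs remain. Throughout the round, at least $U^2$ of its products are acceptable. The expected number of its sales is thus at least $\tau\mathsf EU^2/d$. It is also at most $7d$, so $\mathsf EU\le d\sqrt{7/\tau}$.

A chosen leg remains available for the tests unless it has had an earlier test request, which has probability at most $96\eta$. Each passed check therefore earns at least $d(1-192\eta)$ in expectation. Choose $\tau$ and $\eta$ so that
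$$96\cdot3.5\sqrt{7/\tau}+8\cdot192\,\eta\le1/200.$$

Let $W$ be the set of value legs of shared bits that have no request in Test 1. Its law depends on neither the assignment nor the fares. The state at the start $t^*$ of Selection 2 is a function $\mathbf x(\sigma,W)$, in which each coordinate depends on at most one bit of $\sigma$.

For $V\in\mathcal V$, put $\bar V(\sigma)=\mathsf E_WV(\mathbf x(\sigma,W))$. These functions lie in a space $\mathcal W$ of the form required by Lemma 8, and this space does not depend on the fares. Take $\theta^h$ and $\nu^h$ from that lemma.

For each $h$, draw $\sigma\sim\nu^h$ and complete it so as to pass all checks of stage $h$ whenever possible. For $h=1$, follow the rule from the initial state until $t^*$. For $h=2$, follow it from $t^*$ onward, starting in $\mathbf x(\sigma,W)$ with an independent $W$. Let $R^1$ and $R^2$ be the two expected revenues. By the estimates above and Lemma 8(ii),
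$$R^1+R^2\ge R_0-\frac{dm}{200}-\frac{8dm}{1600}=R_0-\frac{dm}{100}.$$

Now let $(V_t)$ be feasible for $(\mathbf P)^{\mathcal V}$. The supermartingale property on the two parts of the horizon, together with Lemma 8(i), gives
$$V_1(\mathbf c)\ge R^1+\mathsf E_{\nu^1}\bar V_{t^*}=R^1+\mathsf E_{\nu^2}\bar V_{t^*}\ge R^1+R^2.\qquad∎$$

The two lemmas give the main result of this section.

**Theorem 3.** *There are absolute constants $\gamma>0$ and $\Lambda_0$ with the following property. For all integers $d\ge1$ and $I\ge d/\gamma$, there is a $(d,\Lambda_0)$-diffuse hub-and-spoke instance with $I$ legs, unit capacities and $T=O(I)$, specified except for its fares, for which the following holds. Let $\mathcal V$ be spanned by $\mathcal V_k$, with $k\le\gamma I/d$, and by at most $2^{\gamma I/d}$ arbitrary further functions. Then, for some fares in $[\gamma,1]$,*
$$Z(\mathcal V)\ge v^*+\gamma I\ge(1+\gamma)v^*.$$

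*Proof.* For small $\gamma$, the number $m\ge I/(70d)$ is large enough, and $\mathcal V$ meets the conditions of Lemma 10. Lemmas 9 and 10 give a gap of at least $dm/100$. Divide the fares by $\max\{96,1/\eta\}$. The gap is then at least $2\gamma I$ if $\gamma$ is small enough.

Finally, raise all fares below $\gamma$ to $\gamma$. By the dual formulation, this does not lower $Z(\mathcal V)$. There are at most $I$ sales, so $v^*$ rises by at most $\gamma I$, and $v^*\le I$. ∎

### 5.3. Interpretation of the Bounds

The basis in Theorem 3 may depend on the network and the request probabilities. Some restriction on its dependence on the fares is unavoidable, since the optimal value functions themselves form an exact basis. The proof uses the approximation in the single period $t^*$, so letting the basis vary over time does not help.

Since $Z_k\ge Z(\mathcal V_k)$, Theorems 1 and 3 show that the required order of the hierarchy is $\Theta(I/d)$. Theorems 2 and 3 show that the required number of basis functions is $2^{\Theta(I/d)}$, up to a factor polynomial in $I$ and $T$. Both conclusions hold for fixed $\varepsilon<\gamma$, $L\ge2$, $C$ and $\Lambda\ge\Lambda_0$, with $I/d\ge1/\gamma$.

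The instances in Theorem 3 are also balanced with a constant $\kappa$, because $\sum_{t,j}\lambda_{t,j}\ge Z(\mathcal V)\ge\gamma I$. Taking $d=\lfloor\gamma I\rfloor$ and $k=1$, we see that the separable piecewise linear bound has a constant relative error on a class for which Corollary 1 gives an approximation scheme.

## 6. Summary and Future Directions

For independent demand with bounded itinerary lengths, capacities and peak loads, the worst-case size of an accurate ALP is exponential in $I/d$. Tracking the marginals of $O(I/d)$ legs gives both a nearly exact bound and a nearly optimal policy, and no fare-independent basis improves the exponent by more than a constant factor.

Several limitations remain. Our constants are too large for direct computation, and we do not claim that the dependence on $\varepsilon$ is best possible. Theorem 2 counts basis functions and does not give an equally small reduced program. A trunk leg between two hubs forces $d$ to be small, so multi-hub networks call for a finer parameter. The upper bounds do not cover customer choice.

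## Appendix

### Proof of Lemma 1

Jensen's inequality gives
$$\mathrm{KL}(P\|Q)\ge-2\ln\sum\sqrt{PQ}\ge\sum(\sqrt P-\sqrt Q)^2.$$
Write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. By the Cauchy–Schwarz inequality,
$$|\mathsf E_P\varphi-\mathsf E_Q\varphi|^2\le\mathrm{KL}(P\|Q)\cdot2\sum e^2(P+Q)=4\,\mathrm{KL}(P\|Q)\,\mathsf E_Pe^2.\qquad∎$$

### Proof of Corollary 1

We first bound $v^*$ from below. Mark each request independently with probability $1/(2L\kappa^2)$, and accept marked requests when feasible. The expected number of marked requests for leg $i$ is at most $c_i/(2L)$. By Markov's inequality and a union bound, each marked request is served with probability at least $1/2$. Hence
$$v^*\ge IC/(4L\kappa^4).$$

Let $C_0=(4L\kappa^4/\varepsilon)^2$. If $C<C_0$, apply Theorem 1 with capacity bound $C_0$, load bound $\kappa C_0$ and accuracy $\varepsilon/(4L\kappa^4)$. The loss is at most $\varepsilon v^*\le\varepsilon Z_k$.

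If $C\ge C_0$, we use the standard fluid argument. Mark a request for $j$ in period $t$ with probability $z_{t,j,\emptyset}$, and accept marked requests when feasible. Their expected total fare is $Z_k$. The number $N_i$ of marked requests for leg $i$ is a sum of independent indicators. Its mean is at most $c_i$, by (3)–(5) with $B=\{i\}$. At most $\sum_i(N_i-c_i)^+$ marked requests are refused, so the expected loss is at most $I\sqrt C\le\varepsilon v^*$.

When $d\ge I/\kappa$, the order $k$ can be taken to be a constant. The program and the rounding then have polynomial size. ∎

### Proof of Lemma 7

Let $n'=\lceil(C+1)^k/\zeta^2\rceil$. There are at most $(C+1)^{In'}$ empirical distributions of $n'$ points of $\mathcal X$. Let $\mathcal F$ consist of $M=\lceil5In'\ln(C+1)/\zeta^2\rceil$ independent copies of $S$, counted with multiplicity.

For a fixed pair $q,q'$ of such empirical distributions, Hoeffding's inequality shows that
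$$\mathsf E_S\|q_S-q'_S\|\le\frac1M\sum_{B\in\mathcal F}\|q_B-q'_B\|+\zeta$$
fails with probability at most $e^{-M\zeta^2/2}$. By a union bound, some $\mathcal F$ satisfies this inequality for all pairs.

Given $p$ and $p'$, let $q$ and $q'$ be the empirical distributions of $n'$ independent draws from each. For every $B$ with $|B|\le k$,
$$\mathsf E\|q_B-p_B\|\le\sqrt{(C+1)^k/n'}\le\zeta,$$
and the same holds for $q'$ and $p'$. Now take expectations in the preceding inequality. Its left side is at least $\mathsf E_S\|p_S-p'_S\|-2\zeta$. Its right side is at most $3\zeta$, because $p_B=p_B'$ for all $B\in\mathcal F$. ∎
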